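\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title{A Corrected Solvability Theorem for Irregular Output Feedback
LQ Control, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Xu and Zhang on irregular output feedback
linear quadratic (LQ) control with a terminal cost on the mean state. That
theorem consists of a solvability criterion and a controller formula, and we
show that neither is correct in the stated generality. We give a short proof
of what is true, assuming that the coefficients and the pseudoinverse of the
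control weight are bounded. The criterion holds if and only if the problem is
solvable for every initial pair and the noise-free optimal cost is continuous
in the initial time before the horizon. For constant or analytic coefficients
the continuity is automatic, so the criterion is valid as stated. The
controller is repaired by giving different gains to the mean and to the
fluctuation of the Kalman estimate. The proof needs no backward stochastic
equation and no earlier result on irregular control.
\end{abstract}

\section{Introduction}\label{s1}

A linear quadratic (LQ) problem with a positive definite control weight is
solved by one Riccati equation \cite{Kalman}. With a singular weight, an
optimal control may fail to exist unless impulses are allowed
\cite{CA,WKS}. For constant coefficients, Ferrante and Ntogramatzidis
\cite{FN1,FN2} related impulse-free solutions to a constrained Riccati
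equation. Sun, Li and Yong \cite{SLY} gave a problem that is solvable although
its Riccati solution violates the range condition and its value is
discontinuous in time. Zhang and Xu \cite{ZX19} treated problems violating
the range condition, called irregular, by adding to the Riccati solution $P$
a second matrix $P_1$ and imposing $P_1(T)x(T)=0$. In \cite{ZX21} they
interpreted $P+P_1$ as a regular solution with a changed terminal value.

Xu and Zhang \cite{XZ} carried this theory over to noisy output feedback, with
a terminal cost on the mean state. Their main result, \cite[Theorem 2]{XZ},
gives a solvability criterion in terms of $P_1$, and a controller that applies
the gain $-R^\dagger B'(P+P_1)$ to the Kalman estimate. Its proof uses a
stochastic maximum principle and two systems of forward and backward
stochastic equations. The central step, that the costate is a linear function
of the state, is referred to \cite{ZX19}. There it is derived when the optimal
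control is a linear feedback, and the open-loop case is said to be similar.
The necessity proof in \cite{ZX21} also rests on \cite{ZX19}. We know of no
other proof.

A new proof must first settle the statement, as a simple example shows.

\begin{example}\label{ex1}
On $[0,1]$ consider the two-dimensional system
\[
dx=u\,dt+dw,\qquad dy=x\,dt+dv,
\]
where $x(0)$ is Gaussian with mean $(1,0)'$ and covariance $I$, and let
\[
J=E\int_0^1 |u^{(1)}|^2dt+|Ex(1)|^2 .
\]
The Kalman filter is $d\hat x=u\,dt+d\nu$ with $\nu$ a standard Brownian
motion. The problem is irregular, with $P=\diag(1/(2-t),1)$, and the criterion
of \cite{XZ} holds with $P_1=\diag(0,-1)$. Putting $a=E\int_0^1u^{(1)}dt$,
we have
\[
J\ge a^2+(1+a)^2\ge 1/2 .
\]
The control $u=(-1/2,0)'$ attains the bound, and equality forces
$u^{(1)}=-1/2$. The controller of \cite{XZ}, however, has
$u^{(1)}=-k'(t)\hat x$, where $k'$ is the first row of $P+P_1$. If this
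process is constant, its quadratic variation $\int|k|^2dt$ vanishes, and then
$u^{(1)}=0$. So that controller is not optimal for any choice of $P_1$.
\end{example}

The necessity of the criterion also fails, for suitable smooth time-varying
coefficients (Example~\ref{ex2}). Hence \cite[Theorem 2]{XZ} cannot be proved
as printed. Under the boundedness assumptions of Section~\ref{s2}, and with
solvability meaning solvability for every initial pair, we prove each of its
assertions in exactly the cases where it is true.
\begin{itemize}
\item The criterion is always sufficient.
\item A solvable problem satisfies the criterion if and only if its noise-free
optimal cost is continuous in the initial time $t_0<T$. This is automatic for
constant or analytic coefficients.
\item Under the criterion we find all optimal controllers, and we determine
when the controller of \cite{XZ} is among them.
\end{itemize}

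The proof has two steps. Splitting the estimate into its mean and its
fluctuation leaves a deterministic problem and a completion of squares. In the
deterministic problem, $n$ optimal states and their costates form matrices $X$
and $Y$, and $P+P_1$ is locally just $YX^{-1}$. Both devices are known. The
first is standard in mean-field LQ control \cite{Yong,Sun}, and the second is
the classical linearization of the Riccati equation \cite{Reid}. The point
here is that the second requires neither an invertible control weight nor a
unique optimal control.

Section~\ref{s2} states the problem and the criterion. Section~\ref{s3} proves
two deterministic lemmas. Section~\ref{s4} proves the main theorem and then
examines its hypotheses. Section~\ref{s5} concludes.

We write $M'$ for the transpose and $M^\dagger$ for the Moore--Penrose inverse
of $M$, and $M\ge0$ if $M$ is symmetric and positive semi-definite. The $i$th
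entry of a vector $x$ is $x^{(i)}$. Time arguments are often omitted, and
identities between measurable functions or processes hold almost everywhere.

\section{Problem Formulation}\label{s2}

For $0\le t_0<T$, the system, the output and the cost are
\begin{align*}
dx&=(Ax+Bu)dt+D\,dw,\qquad x(t_0)=x_0,\\
dy&=Cx\,dt+G\,dv,\qquad y(t_0)=0,\\
J&=E\int_{t_0}^T(x'Qx+u'Ru)dt+[Ex(T)]'H[Ex(T)].
\end{align*}
Here $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The standard Brownian motions
$w,v$ and the Gaussian vector $x_0$, with mean $\hat x_0$, are independent.
The weights satisfy $Q,R,H\ge0$, and $R(t)$ has constant rank $m_0<m$.
No regularity in time is specified in \cite{XZ}. We assume throughout that the
coefficients, together with $R^\dagger$ and $(GG')^{-1}$, are deterministic,
measurable and bounded on $[0,T]$. We say that the coefficients are
\emph{analytic} if $A,B,Q,R,R^\dagger$ are real analytic on a neighborhood of
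$[0,T]$.

The Kalman estimate satisfies
\begin{equation}\label{filter}
d\hat x=(A\hat x+Bu)dt+L\,d\nu,\qquad \hat x(t_0)=\hat x_0,
\end{equation}
where the gain $L$ is deterministic and bounded, and the innovation $\nu$ is a
Brownian motion with covariance rate $GG'$ in the observation filtration
$\mathcal Y_t$. As in the proofs of \cite{XZ}, $\nu$ and $\mathcal Y_t$ do not
vary with the control. Precisely, $\mathcal Y_t$ is generated by the output
under $u=0$; see \cite{GL} on this convention. A control is \emph{admissible}
if it is $\mathcal Y_t$-progressively measurable and
$E\int_{t_0}^T|u|^2dt<\infty$. The estimation error is orthogonal to $\hat x$
and unaffected by $u$, so it adds only a constant to $J$. What remains is the
problem addressed by \cite[Theorem 2]{XZ}.

\textbf{Problem (LQG):} Subject to \eqref{filter}, minimize over admissible
controls
\[
\hat J=E\int_{t_0}^T(\hat x'Q\hat x+u'Ru)dt+[E\hat x(T)]'H[E\hat x(T)].
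\]
The problem is posed in \cite{XZ} for an arbitrary initial pair. Accordingly,
it is called \emph{solvable} if a minimizer exists for every $(t_0,x_0)$.
A fixed initial time is discussed at the end of Section~\ref{s4}.

Put $S=BR^\dagger B'$, let $N=I-R^\dagger R$ be the orthogonal projector onto
$\ker R$, and define
\[
\Ric(\Pi)=\dot\Pi+A'\Pi+\Pi A+Q-\Pi S\Pi .
\]
We use one classical fact \cite{Kalman}, \cite[Chapter 6]{YZ}.
\emph{For every $M\ge0$, the equation $\Ric(\Pi)=0$ with $\Pi(T)=M$ has a
unique solution on $[0,T]$. It is positive semi-definite and nondecreasing in
$M$.} Indeed, it is the value matrix of the standard LQ problem with input
matrix $S^{1/2}$ and control weight $I$. Let $P$ and $P_0$ be the solutions
with
\[
P(T)=H,\qquad P_0(T)=0 .
\]
The irregular case is $\Range(B'P)\not\subseteq\Range(R)$. Our arguments apply
whether or not it occurs.

Let $G_0(t)$ be measurable, with columns forming a basis of $\ker R(t)$, and
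set
\[
A_0=A-SP,\quad D_0=-S,\quad B_0=BG_0,\quad C_0=B_0'P .
\]
These are the matrices of \cite{XZ}. The row transformation used there gives
$N=G_0\Upsilon_{T_0}$ with $\Upsilon_{T_0}$ of full row rank, so its $G_0$ is
such a basis. The symbol $u_1$ denotes an input for which $G_0u_1$ is
admissible. The criterion of Xu and Zhang is the following.

\textbf{Condition (XZ):} There is a symmetric $P_1$ on $[0,T]$ with
\begin{align}
0&=\dot P_1+P_1A_0+A_0'P_1+P_1D_0P_1,\label{p1}\\
0&=C_0+B_0'P_1,\label{range}
\end{align}
such that for every initial pair some $u_1$ achieves
\begin{equation}\label{term}
P_1(T)E\hat x(T)=0
\end{equation}
along the solution, starting from $\hat x(t_0)=\hat x_0$, of
\begin{equation}\label{loop}
d\hat x=[(A_0+D_0P_1)\hat x+B_0u_1]dt+L\,d\nu .
\end{equation}

The claim of \cite[Theorem 2]{XZ} is that, in the irregular case, (XZ) is
equivalent to solvability, and that the optimal controller is then
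\begin{equation}\label{old}
u=-R^\dagger B'(P+P_1)\hat x+G_0u_1,\qquad t<T .
\end{equation}
A deterministic value is also prescribed for $u(T)$. The value at one instant
affects neither the state nor the cost, so that prescription may be added to
any controller below.

\section{Preliminaries on the Deterministic Problem}\label{s3}

For $\dot x=Ax+Bu$ with $x(t)=\xi$ and $u\in L^2(t,T)$, let
\begin{align*}
J_d(t,\xi;u)&=\int_t^T(x'Qx+u'Ru)ds+x'(T)Hx(T),\\
V(t,\xi)&=\inf_u J_d(t,\xi;u).
\end{align*}
Call $(x,u,p)$ an \emph{extremal} on $[t,T]$ if $\dot x=Ax+Bu$ and
\begin{align}
\dot p&=-A'p-Qx,\qquad p(T)=Hx(T),\label{costate}\\
0&=Ru+B'p.\label{stat}
\end{align}
Linear combinations of extremals are extremals, and so are their restrictions
to $[s,T]$. The first lemma is the usual optimality condition.

\begin{lemma}\label{l1}
A control minimizes $J_d(t,\xi;\cdot)$ if and only if it belongs to an extremal
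with $x(t)=\xi$, and then $V(t,\xi)=\xi'p(t)$. Any two extremals $(x,u,p)$ and
$(z,\mu,r)$ on $[t,T]$ satisfy $p'(t)z(t)=x'(t)r(t)$.
\end{lemma}

\begin{proof}
Given a trajectory $(x,u)$, define $p$ by \eqref{costate}. For any trajectory
$(z,\mu)$, integrating the derivative of $p'z$ gives
\begin{multline*}
\int_t^T(x'Qz+u'R\mu)ds+x'(T)Hz(T)\\
=p'(t)z(t)+\int_t^T(Ru+B'p)'\mu\,ds .
\end{multline*}
If $z(t)=0$, the left side is half the derivative of the convex functional
$J_d$ at $u$ in the direction $\mu$. Thus $u$ is optimal exactly when
\eqref{stat} holds. For an extremal the last integral vanishes. The other two
claims follow because the left side is symmetric in the two trajectories and
equals $J_d$ when they coincide.
\end{proof}

Let $\Pi$ be symmetric and absolutely continuous, with $\Pi BN=0$. Then
$\Range(B'\Pi)\subseteq\Range(R)$, so $Ru+B'\Pi x=0$ holds exactly when
\begin{equation}\label{fb}
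u=-R^\dagger B'\Pi x+G_0u_1\quad\text{for some }u_1 .
\end{equation}
Along such a trajectory $\Pi Bu=-\Pi S\Pi x$, and hence
\begin{equation}\label{key}
\frac{d}{dt}(\Pi x)+A'\Pi x+Qx=\Ric(\Pi)x .
\end{equation}
If also $\Ric(\Pi)=0$, we call $\Pi$ a \emph{regular solution}. The right sides
of \eqref{p1} and \eqref{range} equal $\Ric(P+P_1)$ and $G_0'B'(P+P_1)$.
Thus, as observed in \cite{ZX21}, these two equations say precisely that
$P+P_1$ is a regular solution.

The second lemma supplies the linear relation between costate and state.

\begin{lemma}\label{l2}
Fix $t<T$ and suppose that $J_d(t,\xi;\cdot)$ has a minimizer for every $\xi$.
Then there is a regular solution $\Pi$ on some interval $[t,t+\varepsilon]$,
$\varepsilon>0$, such that for each $s$ in this interval
\[
V(s,\xi)=\xi'\Pi(s)\xi\quad\text{and}\quad p(s)=\Pi(s)x(s)
\]
for every $\xi$ and every extremal $(x,u,p)$ on $[s,T]$.
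\end{lemma}

\begin{proof}
Take extremals starting at time $t$ from the $n$ unit vectors, and arrange them
as the columns of $(X,U,Y)$. Since $X(t)=I$, the matrix $X$ is invertible on
some $[t,t+\varepsilon]$. There put
\[
\Pi=YX^{-1}.
\]
Lemma~\ref{l1} gives $X'Y=Y'X$, so $\Pi$ is symmetric. For any extremal on
$[s,T]$ it gives $X'p=Y'x$ at time $s$, that is, $p(s)=\Pi(s)x(s)$. The
extremal $(X,U,Y)X^{-1}(s)\xi$ passes through $\xi$ at time $s$, so
$V(s,\xi)=\xi'\Pi(s)\xi$. Multiplying $RU+B'\Pi X=0$ by $N$ yields
$NB'\Pi=0$. Finally, \eqref{key} and \eqref{costate} give
$\Ric(\Pi)X=\dot Y+A'Y+QX=0$.
\end{proof}

\section{Solution to Problem (LQG)}\label{s4}

We can now state and prove the corrected form of \cite[Theorem 2]{XZ}.

\begin{theorem}\label{t1}
Under the assumptions of Section~\ref{s2}, the following hold.
\begin{enumerate}
\item[(a)] Condition (XZ) holds if and only if Problem (LQG) is solvable and
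$V(\cdot,\xi)$ is continuous on $[0,T)$ for every $\xi$.
\item[(b)] If the coefficients are analytic, in particular constant, then (XZ)
holds if and only if Problem (LQG) is solvable.
\item[(c)] Under (XZ), the optimal controllers are exactly
\begin{equation}\label{new}
\begin{split}
u={}&-R^\dagger B'(P+P_1)E\hat x\\
&-R^\dagger B'P_0(\hat x-E\hat x)+G_0u_1,
\end{split}
\end{equation}
where $u_1$ achieves \eqref{term}. The minimum of $\hat J$ is
$\hat x_0'[P(t_0)+P_1(t_0)]\hat x_0+\kappa$, where
$\kappa=\int_{t_0}^T\tr(P_0LGG'L')dt$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\bar x=E\hat x$, $\bar u=Eu$, $e=\hat x-\bar x$ and
$\tilde u=u-\bar u$. Then $\dot{\bar x}=A\bar x+B\bar u$ and
\[
de=(Ae+B\tilde u)dt+L\,d\nu,\qquad e(t_0)=0 .
\]
The cross terms in the cost have mean zero, so
\begin{equation}\label{split}
\begin{split}
\hat J&=J_d(t_0,\hat x_0;\bar u)+J_c(\tilde u),\\
J_c(\tilde u)&=E\int_{t_0}^T(e'Qe+\tilde u'R\tilde u)dt .
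\end{split}
\end{equation}
The deterministic control $\bar u$ and the mean-zero control $\tilde u$ can be
chosen separately. Hence $u$ is optimal if and only if $\bar u$ minimizes $J_d$
and $\tilde u$ minimizes $J_c$.

\emph{(a) Necessity of (XZ).} Let Problem (LQG) be solvable. By \eqref{split},
Lemma~\ref{l2} applies at every $t<T$. Thus $V(t,\xi)=\xi'\Pi(t)\xi$ defines a
symmetric $\Pi$ on $[0,T)$, which is a regular solution on a right neighborhood
of each point, and $p=\Pi x$ along every extremal. Comparison with $u=0$ shows
that $\Pi$ is bounded.

Suppose now that $V$, and hence $\Pi$, is continuous in $t$. Let $\tau$ be the
supremum of those $s<T$ for which $\Pi$ is a regular solution on $[0,s]$. By
the Riccati equation, $\Pi$ is Lipschitz on $[0,\tau)$. If $\tau<T$, continuity
makes it a regular solution on $[0,\tau]$, and Lemma~\ref{l2} carries it beyond
$\tau$, a contradiction. So $\Pi$ extends to a regular solution on $[0,T]$,
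and $P_1=\Pi-P$ satisfies \eqref{p1} and \eqref{range}.

Take any extremal from $(t_0,\hat x_0)$. Since $p=\Pi x$, its control has the
form \eqref{fb}, and $p(T)=Hx(T)$ becomes $P_1(T)x(T)=0$. With the
deterministic $u_1$ of \eqref{fb}, the mean of \eqref{loop} is this $x$. So
\eqref{term} holds.

\emph{Sufficiency of (XZ).} Let $\Pi=P+P_1$, and let $u_1$ achieve
\eqref{term}. Let $\bar x$ be the mean of \eqref{loop}, which corresponds to
the control $\bar u=-R^\dagger B'\Pi\bar x+E[G_0u_1]$. By \eqref{key} and
\eqref{term}, $(\bar x,\bar u,\Pi\bar x)$ is an extremal. So $\bar u$ minimizes
$J_d$, and
\[
V(t_0,\hat x_0)=\hat x_0'\Pi(t_0)\hat x_0 .
\]
The initial pair is arbitrary, so $V$ is continuous and $\Pi\ge0$ on $[0,T]$.

In particular $\Pi(T)\ge0=P_0(T)$, whence $0\le P_0\le\Pi$. Therefore
$\Pi BN=0$ forces $P_0BN=0$. It\^o's formula for $e'P_0e$ now completes the
square:
\begin{equation}\label{square}
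J_c(\tilde u)=\kappa+E\int_{t_0}^T
\big|R^{1/2}(\tilde u+R^\dagger B'P_0e)\big|^2dt .
\end{equation}
The feedback $\tilde u=-R^\dagger B'P_0e$ is admissible, has mean zero and
attains $\kappa$. Hence Problem (LQG) is solvable.

\emph{(b)} Let the problem be solvable, and take $\Pi$ from the first paragraph
of the necessity proof. It is right continuous, so by (a) it suffices to prove
continuity at each $\tau\in(0,T)$. Solve $\Ric(\Sigma)=0$,
$\Sigma(\tau)=\Pi(\tau)$, on an open interval around $\tau$. Then $\Sigma$ is
symmetric and analytic, and it equals $\Pi$ just to the right of $\tau$. By the
identity theorem, $\Sigma BN=0$ on the whole interval.

Start from any $\xi$ at a time $t<\tau$ in this interval. Use
$u=-R^\dagger B'\Sigma x$ and $p=\Sigma x$ on $[t,\tau]$, and continue with an
extremal from $(\tau,x(\tau))$. Both costates equal $\Pi(\tau)x(\tau)$ at
$\tau$, so by \eqref{key} the result is an extremal on $[t,T]$.
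Lemma~\ref{l1} gives $\Pi(t)=\Sigma(t)$, which proves the continuity.

\emph{(c)} The sufficiency proof shows that $\Pi=P+P_1$ is the matrix of $V$,
so both halves of (a) apply to it. Together they show that $\bar u$ is optimal
if and only if
\[
R\bar u+B'\Pi\bar x=0,\qquad P_1(T)\bar x(T)=0 .
\]
By \eqref{square}, $\tilde u$ is optimal if and only if
$R\tilde u+B'P_0e=0$. The two equations involving $R$ are the mean and the
fluctuation of
\[
Ru+B'(\Pi\bar x+P_0e)=0,
\]
whose solutions are \eqref{new}. The mean state under \eqref{new} is the same
as in \eqref{loop}, so $P_1(T)\bar x(T)=0$ is \eqref{term}. The minimum follows
from \eqref{split} and \eqref{square}.
\end{proof}

\begin{remark}\label{r1}
Assume (XZ) and let $u_1$ achieve \eqref{term}. The controller \eqref{old}
satisfies $Ru+B'(P+P_1)\hat x=0$. By the proof of (c), it is optimal if and
only if
\[
B'(P+P_1-P_0)(\hat x-E\hat x)=0
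\]
along \eqref{loop}. This holds if $P_1(T)=-H$. It also holds if $R=0$, as in
the introductory example of \cite{XZ}. In general, the costate
$(P+P_1)\hat x$ proposed in \cite{XZ} misses its required terminal value by
$[H+P_1(T)]e(T)$, and redefining it at the single time $T$ does not remove the
discrepancy. Separation survives the correction, since neither gain in
\eqref{new} depends on the filter.
\end{remark}

The proof of the main theorem is complete. The rest of this section examines
its hypotheses. We first show that continuity cannot be deleted from (a), and
that in general the initial time cannot be held fixed.

\begin{example}\label{ex2}
Let $T=3$, $n=m=2$, $A=R=0$, $H=D=G=I$, and
\[
B=\diag(b,1),\qquad Q=\diag(q,0),\qquad C=cI,
\]
where $b,c,q$ are smooth, and $q$ is positive on $(1,2)$ and zero elsewhere.
Then $P=\diag(1+\int_t^3q\,ds,1)$, so the problem is irregular at every time.

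\emph{1) A solvable problem that violates (XZ).} Let $b$ vanish on $[1,2]$ and
be positive elsewhere, and let $c=0$ on $[0,2]$. Then $L=0$ up to time $2$, so
$J_c(0)=0$. The cost $J_d$ also has a minimizer. Steer $x^{(2)}$ to zero at
time $3$. If $t_0<1$, steer $x^{(1)}$ to zero before time $1$ and leave it
there. If $t_0\ge1$, the running cost does not depend on the control, and we
steer $x^{(1)}$ to zero after time $2$. Thus Problem (LQG) is solvable.

However, a regular solution must satisfy $\dot\Pi_{11}=-q$ and $b\Pi_{11}=0$.
The second equation gives $\Pi_{11}(1)=\Pi_{11}(2)=0$, contradicting the first.
This applies on $[t_0,3]$ for every $t_0<1$, so it does not help to let $P_1$
depend on the initial pair.

\emph{2) The criterion at one initial time does not give a minimizer.} Let $b$
be positive on $[0,1)$ and zero on $[1,3]$. Take $c=1$, $t_0=0$ and $x_0$ with
covariance $I$, so that $L=I$. The matrix $\diag(-\int_0^tq\,ds,0)$ is a
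regular solution, and every initial mean can be steered to zero. So
\eqref{p1}--\eqref{term} can be met at $t_0=0$.

Up to an additive constant, $J_c$ is a positive multiple of $E|e^{(1)}(1)|^2$.
The infimum of the latter is zero: taking $b\tilde u^{(1)}=-ke^{(1)}$ on
$[0,1-1/k]$, and no control afterwards, makes it at most $3/(2k)$. If the
infimum were attained, then for $s<1$ and
$\Delta=\nu^{(1)}(1)-\nu^{(1)}(s)$ we would have
$0=e^{(1)}(s)+\int_s^1b\tilde u^{(1)}dt+\Delta$. Multiplying by $\Delta$ and
applying the Cauchy--Schwarz inequality gives
\[
1-s\le(1-s)\Big(E\int_s^1|b\tilde u^{(1)}|^2dt\Big)^{1/2},
\]
which is impossible as $s\uparrow1$.
\end{example}

For analytic coefficients, one initial time is as good as all of them, and
$P_1(T)$ can be written down. Define the controllability matrices of Silverman
and Meadows \cite{SM} by
\[
F_0=BN,\qquad F_{k+1}=\dot F_k-AF_k,
\]
and let the columns of $Z$ span $\sum_{k\ge0}\Range F_k(T)$. The kernel
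argument and the Schur complement in the next proof adapt those given for
constant coefficients in \cite[Lemma 2.3 and Theorem 3.1]{FN1}.

\begin{theorem}\label{t2}
Under the assumptions of Section~\ref{s2}, let the coefficients be analytic.
Then the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (XZ) holds.
\item[(ii)] For some $t_0<T$, Problem (LQG) has a minimizer for every $x_0$.
\item[(iii)] Equations \eqref{p1} and \eqref{range} have a symmetric solution
on some subinterval of $[0,T]$ of positive length.
\item[(iv)] $QF_k=0$ on $[0,T]$ for all $k\ge0$.
\end{enumerate}
When they hold, one may take
\begin{equation}\label{pT}
P_1(T)=-HZ(Z'HZ)^\dagger Z'H .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{t1} gives (i)$\Rightarrow$(ii), and \eqref{split} with
Lemma~\ref{l2} gives (ii)$\Rightarrow$(iii). For the remaining implications,
note that every solution of $\Ric(\Pi)=0$ is analytic and satisfies
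\begin{equation}\label{chain}
\frac d{dt}(\Pi F_k)=(\Pi S-A')\Pi F_k-QF_k+\Pi F_{k+1}.
\end{equation}

(iii)$\Rightarrow$(iv). On the subinterval, $\Pi=P+P_1$ satisfies $\Pi F_0=0$.
If $\Pi F_k=0$ there, then \eqref{chain} gives $QF_k=\Pi F_{k+1}$, so
$F_k'QF_k=0$. Since $Q\ge0$, both $QF_k$ and $\Pi F_{k+1}$ vanish. Induction
and the identity theorem give (iv).

(iv)$\Rightarrow$(i). With \eqref{pT} we have
$H+P_1(T)=H^{1/2}(I-\Gamma)H^{1/2}$, where $\Gamma$ is the orthogonal projector
onto $\Range(H^{1/2}Z)$. This matrix is positive semi-definite and annihilates
$Z$. Let $\Pi$ be the Riccati solution with this terminal value. Every
$\Pi F_k$ vanishes at $T$. By \eqref{chain} and induction on the order, for all
$k$ at once, so do all its derivatives. Hence $\Pi F_k=0$ on $[0,T]$, and in
particular $\Pi$ is regular.

Consider $\dot x=(A-S\Pi)x+F_0z$, which is the mean of \eqref{loop} when
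$G_0u_1=Nz$ is deterministic. Let $\eta(T)$ be orthogonal to all states
reachable at time $T$ from $x(t_0)=0$, and let $\dot\eta=-(A-S\Pi)'\eta$. Then
$\eta'F_0=0$ on $[t_0,T]$. Since $\Pi F_k=0$, the derivative of $\eta'F_k$ is
$\eta'F_{k+1}$, and therefore $\eta'(T)Z=0$. So every vector of $\Range Z$ is
reachable. If $\xi$ is the state reached from $\hat x_0$ with $z=0$, we can
thus arrange
\[
x(T)=\xi-Z(Z'HZ)^\dagger Z'H\xi .
\]
As $\Range(Z'H)\subseteq\Range(Z'HZ)$, this gives $Z'Hx(T)=0$, and
\eqref{term} follows.
\end{proof}

\begin{remark}
For analytic coefficients, Theorem~\ref{t2} shows that the equivalence claimed
in \cite{XZ} also holds when $t_0$ is fixed, $x_0$ is arbitrary, and
\eqref{p1}, \eqref{range} are imposed only on $[t_0,T]$. One cannot fix $x_0$
as well. In the scalar problem with $A=C=R=0$, $B=Q=H=1$ and $\hat x_0=0$, the
control $u=0$ is optimal although (iv) fails.
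\end{remark}

\section{Conclusions}\label{s5}

A corrected form of the theorem of Xu and Zhang follows from one integration
by parts, the quotient $YX^{-1}$, and one completion of squares. Under the
assumptions of Section~\ref{s2}, their criterion is equivalent to solvability
for every initial pair together with continuity of the noise-free value on
$[0,T)$. For analytic coefficients it is equivalent to solvability alone.
When the criterion holds, their gain is the right one for the mean of the
estimate, while the gain for the fluctuation comes from the Riccati solution
with zero terminal value.

\end{document}
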